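# The Communication–Gap Trade-off in Multidimensional Balanced Allocation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of balls into $n$ bins when each ball is a uniformly random 0-1 vector with $f\le D/2$ ones among $D$ dimensions, and must join one of a fixed number of sampled bins. The gap is the largest excess of a bin over the average in any dimension. We ask how small the gap can be if a ball, which knows nothing about earlier balls, may exchange only $b$ bits with the bins. Shared randomness and communication among the bins are free.

For sufficiently many balls, we determine the optimal expected gap up to constant factors and an additive $O(\ln(nD))$. If only the bins send bits, it is $K=\sqrt{fD/b}+\sqrt f$. If the two sides interact, it is
$$K=\sqrt{fD/2^b}+f\ell^2/b+f\sqrt{\ell/b}+\sqrt f,\qquad \ell=\log_2(D/f).$$
For the $(1+\beta)$ choice process with $\beta$ below a small constant, the additive term is also necessary, and the optimum is $\Theta((K+\ln(nD))/\beta)$.

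Further, when $D$ exceeds a constant, every rule that ignores the vector of the incoming ball has an expected gap that grows at least as the square root of the average load. The bounds independent of the number of balls that Narang, Dutta and Bhattacherjee state for their sum load rule therefore do not hold.

## 1 Introduction

In a balls-into-bins process, $m$ balls are placed one after another into $n$ bins. If every ball goes to a random bin, the excess of the heaviest bin over the average grows with $m$. If every ball takes the lightest of $d\ge2$ random bins, the excess is $O(\ln\ln n)$ however large $m$ is [2, 4]. If only a fraction $\beta$ of the balls have a choice, it is still bounded independently of $m$ [13]. These rules are cheap, since a ball needs just one number from each bin it samples.

Broder and Mitzenmacher [5] introduced a multidimensional version, motivated by distributed search engines. A ball is a document, a dimension is a word, and every word should be spread evenly over the servers. The state of a bin is now a vector with possibly millions of entries, so it is no longer clear what a bin should tell a ball.

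Narang, Dutta and Bhattacherjee [12] propose that a bin should still report one number, the sum of its loads. They state that this gives expected gap $O(\ln\ln n)$ for every $m$. We show that it does not, and then determine how well any short report, or any short conversation, can do.

### 1.1 Rules for Bin Selection

Let $n\ge2$ and $1\le f\le D/2$, and fix $d\ge 2$. The balls $v_1,v_2,\dots$ are independent uniform vectors in $\{0,1\}^D$ with exactly $f$ ones. With probability $\beta\in(0,1]$ a ball samples $d$ independent uniform bins, and otherwise it samples one. It must join a sampled bin. The case $\beta=1$ is the $d$-choice process, and the case $d=2$ is the $(1+\beta)$ choice process. Put
$$p=f/D,\qquad \ell=\log_2(1/p),\qquad \lambda=mp/n .$$
Let $x_{i,a}(t)$ be the load of bin $i$ in dimension $a$ after $t$ balls, minus the average load in that dimension. Then $\mathrm{Gap}(t)=\max_{i,a}x_{i,a}(t)$.

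All parties share a random string, independent of the vectors and samples. Ball $t$ also knows $t$, $v_t$ and its samples. The bins act as one party, which knows the entire past and the current samples, but not $v_t$.

- In a **two-way $b$-bit rule**, the ball and the bins run a communication protocol of at most $b\ge1$ bits, with any number of rounds. The ball then selects its bin.
- In a **one-way $b$-bit rule**, all the bits are sent by the bins.
- In a **blind rule**, the selection may depend on everything except $v_t$.

The sum load rule of [12], with ties broken without looking at the ball, is blind.

### 1.2 Summary of Key Results & Techniques

Throughout, $c$ and $C$ are positive constants that depend at most on $d$ and may change from line to line. Define
$$K_1=\sqrt{\frac{fD}{b}}+\sqrt f,\qquad K_2=\sqrt{\frac{fD}{2^b}}+\frac{f\ell^2}{b}+f\sqrt{\frac{\ell}{b}}+\sqrt f .$$

**Theorem 1.1.** *Let $K=K_1$ for one-way rules and $K=K_2$ for two-way rules.*

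1. *Some $b$-bit rule has $\mathbb E\,\mathrm{Gap}(m)\le C(K+\ln(nD))/\beta$ for every $m$.*
2. *If $K\ge C\ell$ and $\lambda\ge(K/\beta)^2$, every $b$-bit rule has $\mathbb E\,\mathrm{Gap}(m)\ge cK/\beta$.*
3. *If $\beta\le c$ and $\lambda\ge((K+\ln(nD))/\beta)^2$, every $b$-bit rule has $\mathbb E\,\mathrm{Gap}(m)\ge c(K+\ln(nD))/\beta$.*
4. *If $D\ge C$ and $\lambda\ge C$, every blind rule has $\mathbb E\,\mathrm{Gap}(m)\ge c\sqrt\lambda$.*

Part 4 contradicts the expectation bounds in the two "Fixed $f$ Case" theorems of [12]. Their proofs pass from a bound on the sum load of a bin to a bound on each of its dimensions, and that step is not valid.

Table 1 lists the resulting bounds. In its range of parameters, gap $O(\sqrt f)$ costs $\Theta(D)$ bits one-way. With interaction it costs $\Theta(f\ell)$ bits, which is the order of a complete description of the ball.

| Rule | Best prior bound | Our bound |
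|---|---|---|
| Blind | $O(\ln\ln n)$ stated in [12] | $\Omega(\sqrt\lambda)$ |
| One-way, $b\le D$ | None in terms of $b$ | $\Theta(\sqrt{fD/b})$ |
| Two-way, $b\le\ell$ | None in terms of $b$ | $\Theta(\sqrt{fD/2^b}+f\ell)$ |
| Two-way, $\ell\le b\le\ell^3$ | None in terms of $b$ | $\Theta(f\ell^2/b)$ |
| Two-way, $\ell^3\le b\le f\ell$ | None in terms of $b$ | $\Theta(f\sqrt{\ell/b})$ |
| Two-way, $b\ge f\ell$ | $\Theta(\sqrt f)$ for two freely chosen bins and $b=\infty$ [1, 18] | $\Theta(\sqrt f)$ |

*Table 1: Optimal expected gap for the $d$-choice process, when $f\ge C\ln^2(nD)$ and $\lambda\ge K^2$.*

For the lower bounds, we attach to each bin a bounded martingale, its *test vector*, which puts weight on the dimensions in which the bin has recently been unlucky. A small gap forces the rule to produce drift against this vector. How much drift is available is a question about a single two-party protocol. Test vectors of constant density give every term except $f\ell^2/b$. That term comes from sparse test vectors, and reflects the cost of learning whether a ball meets a small set of overloaded dimensions.

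For the upper bound, we find a convex body of drifts that a bin can induce with $b$ bits, and build a potential function from the shape of this body.

## 2 Related Work

Broder and Mitzenmacher [5] obtain maximum load $O(\log\log(nD))$ in a lightly loaded regime with polylogarithmic $f$. Their rule inspects the loads in the dimensions of the incoming ball. Narang et al. [12] pose the heavily loaded problem and its $(1+\beta)$ version.

For scalar balls, one bit from one bin is already useful. This is the thinning model of Feldheim and Gurel-Gurevich [6]. Los and Sauerwald [11] analyse threshold and quantile queries in the heavily loaded case. Our rule is also a thinning rule, and Lemma 3.5 combines a median query with the potential function of Peres, Talwar and Wieder [13]. We know of no earlier trade-off between communication and gap for vector balls.

With two bins, free choice and unlimited communication, the problem is online vector balancing. Bansal and Spencer [3] solve it for dense random vectors. For our distribution with $f\ge2$, Altschuler and Tikhomirov [1] show that the optimum is $\Theta(\sqrt f+\log\log D)$ when $m=\Theta(D)$. Wengiel [18] extends this to every $m\ge D$. In that setting, their additive term is sharper than ours. Our function $\Psi$ is a regularized maximum, as in Pesenti and Vladu [14] and Wengiel [17]. It generalizes the profile of [1], which is inverse-square with an exponential continuation, and which [18] translates with the state.

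Lemma 3.8 uses the fact that a $b$-bit protocol has correlation $O(\sqrt b)$ with the inner product of two Gaussian vectors. This follows from the work of Hadar, Liu, Polyanskiy and Shayevitz [8], and also from Girish, Sinha, Tal and Wu [7]. We include a short proof. The random hyperplane sketch in Lemma 3.2 is a standard tool; see Kremer, Nisan and Ron [10].

## 3 Symmetric $d$-choice Process

This section proves parts 1, 2 and 4 of Theorem 1.1. We keep $\beta$ general, since this costs nothing.

### 3.1 Process Specification

Let $\chi_{t,i}$ indicate that ball $t$ joins bin $i$. Then
$$x_i(t)=x_i(t-1)+(\chi_{t,i}-1/n)\,v_t .$$
We drop $t$ when it is clear. Write $|\cdot|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, $P$ for the orthogonal projection onto $\mathbf 1^\perp$, and $w=Pv=v-p\mathbf 1$. A bar denotes an average over the bins. If each $z_i-x_i$ is a multiple of $\mathbf 1$ and $\sum_i z_i=0$, then these multiples sum to zero, so
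$$\sum_i\max_a z_{i,a}=\sum_i\max_a x_{i,a}.\tag{3.1}$$

**Lemma 3.1.** *For every $z\in\mathbb R^D$, we have $\mathbb E\langle z,w\rangle^2\le p|z|^2$ and $\mathbb Ee^{\langle z,w\rangle}\le e^{C|z|^2/\ell}$. If $|z|_\infty\le2$, then $\mathbb Ee^{\langle z,w\rangle}\le e^{Cp|z|^2}$. If the entries of $z$ all have the same sign, then $\mathbb Ee^{\langle z,v\rangle}\le\prod_a\mathbb Ee^{z_av_a}$.*

**Proof.** The covariance of $w$ is $\frac{f(D-f)}{D(D-1)}P$, which gives the first claim. The last claim is negative association [9]. Splitting $z$ by sign and applying Cauchy–Schwarz gives $\mathbb Ee^{\langle z,w\rangle}\le\prod_a(\mathbb Ee^{2z_aw_a})^{1/2}$. Finally,
$$\ln\mathbb Ee^{sw_a}\le\min(ps^2e^{|s|},|s|).$$
This is at most $Cps^2$ for $|s|\le4$. It is always at most $Cs^2/\ell$: use the first entry when $|s|\le\frac12\ln(1/p)$, and the second otherwise. ∎

### 3.2 Upper Bound On Gap

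In our rule, a ball that has a choice communicates with its first sample and computes a sign $\sigma$. It joins that bin if $\sigma=1$, and its second sample otherwise. In this subsection, one-step expectations are conditional on the past. Let $\sigma_i(v)$ be the mean of $\sigma$ when the vector is $v$ and the first sample is $i$. Then
$$\mathbb E[\chi_i-1/n\mid v]=\frac{\beta}{2n}\big(\sigma_i(v)-\bar\sigma(v)\big),\qquad \mathbb E\big[\,|\chi_i-1/n|\;\big|\;v\big]\le\frac3n.\tag{3.2}$$

A *query* specifies the ball's side of such a protocol. The first lemma says which drifts the bin can induce through its answers. It is proved in Appendix A.

**Lemma 3.2.** *There are an absolute constant $c_0\in(0,1]$ and $b$-bit queries with the parameters below, such that the following holds. For every $y$ with $|y|_\infty\le1/A$ and $|y|\le\sqrt D/B$, the bin has a randomized strategy with $\mathbb E[\sigma w]=c_0\,p\,Py$. Here $A=f/k$, and:*

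- *Q1 is one-way, with $k=f$ and $B\le K_1$.*
- *Q2, for $b\ge5\ell$, has $k=\min(f,\lfloor b/(5\ell)\rfloor)$ and $B=f/\sqrt k$.*
- *Q3, for $b<5\ell$, has $k=1$ and $B\le f+\sqrt{2fD/2^b}$.*

In the one-way case, a *direction query* is Q1. In the two-way case, a fair shared coin selects either Q1 or the applicable one of Q2 and Q3. Summing over the one or two queries in use, define
$$\psi(r)^2=\sum\min(A^{-2},\,Dr/B^2),\qquad \psi_0=\psi(1/D),\qquad\psi_1=\psi(1),$$
$$\mathcal Y=\{y:\ |y_a|\le\psi(r_a)\text{ for all }a,\text{ for some probability vector }r\}.$$
Each $y\in\mathcal Y$ is a sum of vectors allowed by Lemma 3.2, one for each query in use. So a bin can answer a direction query with $\mathbb E[\sigma w]=-\frac{c_0}2pPy$, for any $y\in\mathcal Y$.

Both $\psi^2$ and $\psi$ are concave and nondecreasing, $\psi(0)=0$, and $\psi\le\sqrt2$. In particular, $|y|_1\le D\psi_0$ on $\mathcal Y$. The gap will be governed by
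$$W=\int_{1/(100D)}^1\frac{dr}{r\psi(r)} .$$

**Lemma 3.3.** $W\le C(K+\ln D)$.

**Proof.** Each query in use gives $1/\psi(r)\le A+B/\sqrt{Dr}$. With Q1 this yields $W\le\ln(100D)+20K_1$.

In the two-way case, let $k$ and $B$ belong to Q2 or Q3. Use that query for $r\le k/f$, and Q1 for larger $r$. Then
$$W\le\frac fk\ln\frac{100k}p+20B+\ln f+2K_1\sqrt{p/k}.$$
Since $k\le\min(b,D)$, the last term is at most $4f/k$. Hence $W\le C(f\ell/k+f/\sqrt k+B+\ln D)$. Either $k=f$ or $k\ge b/(10\ell)$, and the claim follows in both cases. ∎

**The potential function.** Let $\epsilon>0$ be a small absolute constant, fixed in Lemma 3.5. Put $\beta'=c_0\epsilon\beta/4$ and $\gamma=c_1\beta'$, where $c_1>0$ is a sufficiently small absolute constant. Let $\rho:\mathbb R\to(0,\infty)$ solve
$$\rho'=\gamma\rho\,\psi(\rho),\qquad\rho(0)=1 .$$
Thus $\rho(-W/\gamma)=1/(100D)$. Since $\psi(r)/\sqrt r$ is nonincreasing,
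$$R(s):=\int_{-\infty}^s\rho=\int_0^{\rho(s)}\frac{dr}{\gamma\psi(r)}\le\frac{2\rho(s)}{\gamma\,\psi(\rho(s))}.$$
Define
$$\Psi(z)=\min_{\tau\in\mathbb R}\Big[\tau+\sum_a\big(R(z_a-\tau)+R(-z_a-\tau)\big)\Big].$$
At the minimizer $\tau$, the $2D$ *weights* $r_a^\pm=\rho(\pm z_a-\tau)$ sum to one. The largest weight lies in $[1/(2D),1]$, so $|z|_\infty\le\tau\le|z|_\infty+W/\gamma$. With $r_0=1/(2D)$, we have $r/\psi(r)\le(r+r_0)/\psi(r_0)$ and $1/\psi(r_0)\le W$. The terms involving $R$ therefore sum to at most $4W/\gamma$, and
$$|z|_\infty\le\Psi(z)\le|z|_\infty+5W/\gamma.\tag{3.3}$$

Put $\nabla_a=r_a^+-r_a^-$ and $H=\sum_{a,\pm}r_a^\pm\psi(r_a^\pm)$. Then $|\nabla|_1\le1$ and $\psi_1|\nabla|^2\le H\le\psi_1$. The function $\rho'$ is increasing, and $\rho'(s+2)\le4\rho'(s)$ because $\gamma$ is small. Keeping $\tau$ fixed and using Taylor's theorem, we get for $|\Delta|_\infty\le2$
$$\Psi(z+\Delta)-\Psi(z)\le\langle\nabla,\Delta\rangle+2\gamma\sum_{a,\pm}r_a^\pm\psi(r_a^\pm)\Delta_a^2.\tag{3.4}$$

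**The rule.** By a shared coin, a ball that has a choice makes a direction query with probability $\epsilon$, and a *level query* otherwise.

For level queries, put $\omega=\epsilon\beta$ and
$$L_i=\omega^{-1}\ln\sum_ae^{\omega x_{i,a}}.$$
Let $\varsigma_i=1$ for the $\lfloor n/2\rfloor$ bins with the largest $L_i$. Let $\varsigma_i=-1$ for the $\lfloor n/2\rfloor$ bins with the smallest, and $\varsigma_i=0$ for a remaining bin. Bin $i$ sends one sign with mean $-\varsigma_i$, and the ball uses it as $\sigma$.

For direction queries, the bins keep auxiliary vectors $z_i$, initially zero. Let $M=\frac1n\sum_i|z_i|_\infty$, and let $\nabla_i$ and $H_i$ be computed at $z_i$. Call dimension $a$ *large* in bin $i$ if $|z_{i,a}|>\frac34M$. Let $y_i$ maximize $\langle\nabla_i,y\rangle$ over those $y\in\mathcal Y$ that vanish outside the large dimensions and satisfy $y_az_{i,a}\ge0$ for all $a$. Bin $i$ answers so that $\mathbb E[\sigma w]=-\frac{c_0}2pPy_i$. After every ball, $z_i$ is increased by
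$$\Delta_i=(\chi_i-1/n)\,w-\frac{\beta'p}n(I-P)(y_i-\bar y).$$
Thus $\sum_iz_i=0$, and (3.1) applies. Level queries contribute nothing to $\mathbb E[\sigma w]$, so (3.2) gives
$$\mathbb E\Delta_i=-\frac{\beta'p}n(y_i-\bar y).\tag{3.5}$$

**Lemma 3.4.** *At every time, $\mathbb EM\le CW/\gamma$.*

**Proof.** We have $|\Delta_i|_\infty\le2$. By (3.2) and Lemma 3.1,
$$\mathbb E\Delta_{i,a}^2\le\frac{Cp}n,\qquad\mathbb E\langle\nabla_i,\Delta_i\rangle^2\le\frac{Cp}n\big(|\nabla_i|^2+\psi_0^2\big).$$
Let $\alpha=\gamma\psi_1$. Apply $e^s\le1+s+s^2$, valid for $|s|\le1$, to $\alpha$ times the right side of (3.4). The quadratic term of (3.4) lies in $[0,1]$, and $\alpha|\nabla_i|^2\le\gamma H_i$. By (3.5), the expected change in $e^{\alpha\Psi(z_i)}$ is therefore at most
$$\frac{\alpha p}n\,e^{\alpha\Psi(z_i)}\Big[-\beta'\langle\nabla_i,y_i-\bar y\rangle+C\gamma(H_i+\psi_0)\Big].\tag{3.6}$$

We first bound $\bar y$. In each dimension, the positive entries $z_{i,a}$ sum to at most $nM/2$. Hence at most $2n/3$ bins have $y_{i,a}>0$, and likewise at most $2n/3$ have $y_{i,a}<0$. Cauchy–Schwarz gives $\bar y_a^2\le\frac2{3n}\sum_iy_{i,a}^2$. By concavity of $\psi^2$, it follows that $\bar y\in\sqrt{2/3}\,\mathcal Y$.

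**Case 1: $|z_i|_\infty\ge\frac34M+W/\gamma$.** In every dimension, the smaller weight is at most $1/(100D)$. In a dimension that is not large, both weights are. Let $h=\max_{y\in\mathcal Y}\langle\nabla_i,y\rangle$. We have three estimates.

- Taking $|y_a|=\psi_0$ gives $h\ge\psi_0|\nabla_i|_1\ge0.98\,\psi_0$.
- Taking $|y_a|=\psi(\max(r_a^+,r_a^-))$ gives $h\ge H_i/2-0.01\psi_0$, so $H_i\le3h$.
- The dimensions that are not large contribute at most $0.01\psi_0$ to $h$, so $\langle\nabla_i,y_i\rangle\ge0.98\,h$.

Thus $\langle\nabla_i,y_i-\bar y\rangle\ge(0.98-\sqrt{2/3})h\ge h/7$. For small $c_1$, the bracket in (3.6) is at most $-\beta'\psi_0/10$.

**Case 2: $|z_i|_\infty<\frac34M+W/\gamma$.** The bracket is at most $C\beta'\psi_1$. Put
$$\Gamma=\frac1n\sum_ie^{\alpha\Psi(z_i)},\qquad V=W\psi_1\ge\psi_1/\psi_0\ge1.$$
By (3.3) and convexity, $\Gamma\ge e^{\alpha M}$. Hence $e^{\alpha\Psi(z_i)}\le e^{6V}\Gamma^{3/4}$.

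Let $\varepsilon=\alpha\beta'p\psi_0/(10n)<1$. By the two cases and Young's inequality, the expected change in $\Gamma$ is at most
$$\varepsilon\big(-\Gamma+e^{CV}\Gamma^{3/4}\big)\le\frac\varepsilon4\big(-\Gamma+e^{4CV}\big).$$
Since $\Gamma(0)\le e^{5V}$, induction gives $\mathbb E\Gamma\le e^{CV}$ at all times. So $\mathbb EM\le CV/\alpha=CW/\gamma$. ∎

Lemma 3.4 controls a typical bin. The level queries extend this control to the worst bin.

**Lemma 3.5.** *If $\epsilon$ is a sufficiently small absolute constant, then $\mathbb E\max_i(L_i-\bar L)\le\ln(4n)/\omega$ at every time.*

**Proof.** Let $\pi_i(v)=\sum_av_ae^{\omega x_{i,a}}/\sum_ae^{\omega x_{i,a}}$. It lies in $[0,1]$ and has mean $p$. The change in $L_i$ is
$$\omega^{-1}\ln\Big(1+\pi_i(v)\big(e^{\omega(\chi_i-1/n)}-1\big)\Big)=(\chi_i-1/n)\,\pi_i(v)\,(1+O(\omega)).$$
Its absolute value is at most one, and its second moment is $O(p/n)$. However the direction queries are answered, $\sigma_i(v)=-\varsigma_i+O(\epsilon)$. So by (3.2), the mean change is $\frac{\beta p}{2n}(-\varsigma_i+O(\epsilon))$.

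Put $s_i=\omega(L_i-\bar L)$ and $\Phi=\frac1n\sum_i\cosh s_i$. By Taylor's theorem, the expected change in $\Phi$ is at most
$$\frac{\omega\beta p}{2n}\Big(-\frac1n\sum_i\varsigma_i\sinh s_i+C\epsilon\Phi\Big).$$
If $\mu$ is a median of the $s_i$, the sum here equals $\Sigma=\sum_i|\sinh s_i-\sinh\mu|$.

We claim that $\Sigma\ge\frac n2|\sinh\mu|$. By symmetry, assume $\mu>0$. For $s\le\mu$,
$$\sinh\mu-\sinh s\ge\frac{(\mu-s)\sinh\mu}{2\mu}.$$
This is immediate for $-\mu\le s\le0$. Otherwise it follows from the monotonicity of $\sinh(s)/s$ on $(0,\infty)$. Since $\sum_is_i=0$, we have $\sum_i(\mu-s_i)^+\ge n\mu$, which proves the claim.

Hence $3\Sigma\ge\sum_i|\sinh s_i|\ge n(\Phi-1)$. If $C\epsilon\le1/6$, the expected change in $\Phi$ is at most $\frac{\omega\beta p}{12n}(2-\Phi)$. Thus $\mathbb E\Phi\le2$ at all times. The lemma follows from $e^{\max_is_i}\le2n\Phi$ and Jensen's inequality. ∎

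**Theorem 3.6.** *The rule above has $\mathbb E\,\mathrm{Gap}(m)\le C(K+\ln(nD))/\beta$ for every $m$.*

**Proof.** We have $\mathrm{Gap}\le\max_iL_i$, and (3.1) gives $\bar L\le M+(\ln D)/\omega$. Apply Lemmas 3.3, 3.4 and 3.5. ∎

### 3.3 Lower Bound

Consider any rule. We may include all private coins in the shared string. Condition on this string and on the samples of all the balls. The vectors $v_t$ remain independent and uniform, and we write $\mathcal F_t$ for their filtration. The protocol tree of ball $t$, and the behaviour of the ball in it, are now fixed. Only the strategy of the bins depends on the past.

For a bin $i$ sampled by ball $t$, the *drift set* $U_{t,i}$ consists of the vectors $\mathbb E[\chi_{t,i}w_t]$ given by all deterministic strategies of the bins. It is a finite subset of $\mathbf 1^\perp$, and it does not depend on the earlier vectors. It equals $\{0\}$ for a ball with one sample. For a blind rule, we set $U_{t,i}=\{0\}$. In every case,
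$$u_{t,i}:=\mathbb E[\chi_{t,i}w_t\mid\mathcal F_{t-1}]\in U_{t,i}.$$
Each $u$ in a drift set has $|u|_\infty\le p$. It also has $|u|^2\le p$, since $|u|^2\le\mathbb E|\langle u,w\rangle|\le\sqrt p\,|u|$.

Let $\delta_0=\delta_0(d)>0$ be sufficiently small. For $0<\delta\le\delta_0$, put $\Lambda=\ln(1/\delta)$. A random vector $S\in[0,1]^D$ is a *$\delta$-test* if $\mathbb ES=\delta\mathbf 1$ and
$$\mathbb E\exp\langle z,S-\delta\mathbf 1\rangle\le\exp(C_0\Lambda|z|^2)\quad\text{for all }z.\tag{3.7}$$
Here $C_0$ is an absolute constant fixed in the next proof. Let $G(\delta)$ be the supremum of $\mathbb E\max_{u\in U}|\langle S,u\rangle|$ over all $\delta$-tests $S$ and all drift sets $U$ of the rule.

**Lemma 3.7.** *Let $D^{-1/4}\le\delta\le\delta_0$ and $0<\theta\le1$. If*
$$\beta\,G(\delta)\le\frac{\theta\delta f}{64d}\qquad\text{and}\qquad\lambda\ge\frac{\Lambda}{\theta^2},$$
*then $\mathbb E\,\mathrm{Gap}(m)\ge\Lambda/(1024d^2\theta)$.*

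**Proof.** Consider the window of the last $T=\lceil n\Lambda/(16d^2p\theta^2)\rceil$ balls. For small $\delta_0$ we have $n\le T\le m$. Let $I_i$ be the set of balls in the window that sample bin $i$. Call $i$ *quiet* if $|I_i|\le4d^2T/n$. A quiet bin has $\theta^2p|I_i|\le\Lambda/2$.

Given that a particular sample of a particular ball equals $i$, the mean of $|I_i|$ is at most $1+dT/n\le2dT/n$. By Markov's inequality and a union bound, each ball in the window samples only quiet bins with probability at least $1/2$.

**The test vector.** Condition as above and fix a quiet bin $i$. Start the window with $S=\delta\mathbf 1$. Call dimension $a$ *live* while $S_a\le1/2$ and $|S|_1\le2\delta D$, and *frozen* otherwise. At each $t\in I_i$, multiply every live $S_a$ by $1+\theta\xi_{t,a}$, where
$$\xi_t=\chi_{t,i}w_t-u_{t,i}.$$
Frozen dimensions stay frozen. Since $|\xi_{t,a}|\le1$, this defines a martingale $S(t)\in[0,1]^D$ with $|S(t)|_1\le4\delta D$. Write $S$ for its final value.

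We check (3.7). For $|z|_\infty\le1$, symmetrization and Lemma 3.1 give
$$\mathbb E[e^{\langle z,\xi_t\rangle}\mid\mathcal F_{t-1}]\le\mathbb E\cosh(2\langle z,w\rangle)\le e^{Cp|z|^2}.$$
Iterating over $I_i$ bounds the left side of (3.7) by $\exp(Cp\theta^2|I_i||z|^2)\le\exp(C\Lambda|z|^2)$. For general $z$, each coordinate with $|z_a|>1$ contributes at most $z_a^2$ to $\langle z,S-\delta\mathbf 1\rangle$. So $S$ is a $\delta$-test.

By (3.7) and $D^{-1/2}\le\delta^2$,
$$\mathbb E\big||S|_1-\delta D\big|\le C\sqrt{\Lambda D}\le C\delta^{3/2}D.\tag{3.8}$$
Also $\mathbb ES_a^2\le\delta^2(1+\theta^2p)^{|I_i|}\le\delta^{3/2}$. The total mass of the dimensions that are ever frozen therefore satisfies
$$\mathbb E\sum_{a\text{ frozen}}S_a\le2\sum_a\mathbb ES_a^2+2\,\mathbb E\big||S|_1-\delta D\big|\le C\delta^{3/2}D.\tag{3.9}$$

**Correlation with the load.** Let $Z_i=Px_i(m)=\sum_{t\le m}(\chi_{t,i}-1/n)w_t$. We compute $\mathbb E\langle S,Z_i\rangle$ term by term. A ball before the window contributes zero, because $w_t\perp\mathbf 1$. A ball in the window but outside $I_i$ contributes zero, because $S(t)=S(t-1)$ and $\chi_{t,i}=0$.

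Now let $t\in I_i$. Write $\chi$, $w$ and $u$ without indices, and put $\pi=\mathbb E[\chi\mid\mathcal F_{t-1}]$. Since $w_a^2=p(1-p)+(1-2p)w_a$,
$$e_a:=\mathbb E[\chi w_a^2\mid\mathcal F_{t-1}]=p(1-p)\pi+(1-2p)u_a\in[0,p].$$
By the martingale property, ball $t$ contributes
$$\mathbb E\langle S(t-1),u\rangle+\theta\,\mathbb E\sum_{a\text{ live}}S_a(t-1)\big((1-1/n)e_a-u_a^2\big),$$
where liveness refers to time $t-1$. Every factor multiplying $S(t-1)$ is $\mathcal F_{t-1}$-measurable, so we may replace $S(t-1)$ by $S$.

Next, extend the sum of $S_ae_a$ to all dimensions using (3.9), and replace $|S|_1$ by $\delta D$ using (3.8). Also use $|u|^2\le p\le\delta^4f$. The contribution of ball $t$ is then at least
$$\tfrac14\theta\delta f\,\mathbb E\pi-C\theta\delta^{3/2}f-2\,\mathbb E|\langle S,u\rangle|,\tag{3.10}$$
with $C$ absolute. The last expectation is at most $G(\delta)$, and it vanishes for a ball with one sample.

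**Summation.** Write $S_i$ for the test vector of bin $i$. Sum (3.10) over the quiet bins and their balls, and remove the conditioning. The terms $\mathbb E\pi$ add up to at least $T/2$. There are at most $dT$ terms. In expectation, at most $d\beta T$ of them come from balls with a choice. For small $\delta_0$ we obtain
$$\mathbb E\sum_{i\text{ quiet}}\langle S_i,Z_i\rangle\ge T\theta\delta f\Big(\frac18-Cd\sqrt\delta-\frac1{32}\Big)\ge\frac{T\theta\delta f}{16}.$$
On the other hand, $\max_aZ_{i,a}\ge0$ for every bin. So by (3.1), the sum is at most
$$4\delta D\sum_i\max_aZ_{i,a}\le4\delta Dn\,\mathrm{Gap}(m).$$
Hence $\mathbb E\,\mathrm{Gap}(m)\ge T\theta p/(64n)$, as required. ∎

It remains to bound $G$. The next two lemmas are proved in Appendices B and C.

**Lemma 3.8.** *A one-way $b$-bit rule has $G(\delta)\le C\sqrt\Lambda\,\min(\sqrt f,\sqrt{pb})$. A two-way $b$-bit rule has $G(\delta)\le C\sqrt\Lambda\,\min(\sqrt f,\sqrt{p2^b},\sqrt{b/\ell})$.*

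**Lemma 3.9.** *If $\delta=p^{1/8}\le\delta_0$, a two-way $b$-bit rule has $G(\delta)\le C\delta b/\ell$.*

**Theorem 3.10.** *If $K\ge C\ell$ and $\lambda\ge(K/\beta)^2$, every $b$-bit rule has $\mathbb E\,\mathrm{Gap}(m)\ge cK/\beta$.*

**Proof.** Let $\kappa$ be the largest summand of $K$. If $p^{1/8}>\delta_0$, we exclude the summand $f\ell^2/b$ from this choice, since it is then at most $Cf\sqrt{\ell/b}$. Thus $cK\le\kappa\le K$.

If the chosen summand is $f\ell^2/b$, take $\delta=p^{1/8}$ and use Lemma 3.9. Otherwise take $\delta=\delta_0$ and use Lemma 3.8. In both cases,
$$G(\delta)\le C\Lambda\delta f/\kappa\qquad\text{and}\qquad\Lambda\le C\ell.$$
Since $K=O(D)$, the hypothesis on $K$ makes $D$ large enough that $\delta_0\ge D^{-1/4}$. Also $p^{1/8}\ge D^{-1/4}$.

Put $\theta=C'\beta\Lambda/\kappa$, with $C'\ge1$ large enough for the first condition of Lemma 3.7. The hypothesis on $K$ gives $\theta\le1$. Moreover, $\Lambda/\theta^2\le(K/\beta)^2\le\lambda$. The lemma yields $\mathbb E\,\mathrm{Gap}(m)\ge c\kappa/\beta$. ∎

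**Corollary 3.11.** *If $D\ge C$ and $\lambda\ge C$, every blind rule has $\mathbb E\,\mathrm{Gap}(m)\ge c\sqrt\lambda$.*

**Proof.** Here $G=0$. Apply Lemma 3.7 with $\delta=\delta_0$ and $\theta=\sqrt{\Lambda/\lambda}$. ∎

## 4 $(1+\beta)$ Choice Process with Multidimensional Balls and Bins

Theorem 3.6 already gives the upper bound. We show that its additive term is necessary for small $\beta$, whatever the value of $b$. For the dependence on $n$, we adapt the single-choice argument of [13].

**Lemma 4.1.** *If $\beta\le c$ and $\lambda\ge\ln(nD)/\beta^2$, every rule has $\mathbb E\,\mathrm{Gap}(m)\ge c\ln(nD)/\beta$.*

**Proof.** Since $|u|_\infty\le p$, we always have $G(\delta)\le\delta f$. If $D\ge\delta_0^{-4}$, Lemma 3.7 with $\delta=D^{-1/4}$ and $\theta=64d\beta$ gives the bound $c(\ln D)/\beta$. It remains to prove the bound $c(\ln n)/\beta$, which also covers bounded $D$.

Consider the last $T=\lceil c_2n\ln n/(p\beta^2)\rceil$ balls, for a small constant $c_2$, and put $\lambda'=Tp/n$. Let $N$ of them have a single sample and a one in dimension 1. Let $i^*$ be the bin that receives the most of these $N$ balls, with ties broken uniformly. Then $i^*$ is uniform and independent of the state before the window, so $\mathbb Ex_{i^*,1}(m-T)=0$.

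When $N\ge n\ln n$ balls are thrown uniformly, the expected maximum load exceeds $N/n$ by at least $c\sqrt{(N/n)\ln n}$. This is standard; see [15], and use the central limit theorem for bounded $n$. For small $\beta$, we have $N\ge n\lambda'/4\ge n\ln n$ with probability at least $1/2$. The balls that have a choice lower $x_{i^*,1}$ by at most $\beta\lambda'$ in expectation. So, for an absolute constant $c_3>0$,
$$\mathbb Ex_{i^*,1}(m)\ge c_3\sqrt{\lambda'\ln n}-\beta\lambda'\ge(c_3\sqrt{c_2}-2c_2)\frac{\ln n}{\beta}.$$
Choose $c_2<c_3^2/4$. ∎

**Theorem 4.2.** *If $\beta\le c$ and $\lambda\ge((K+\ln(nD))/\beta)^2$, the optimal expected gap of a $b$-bit rule is $\Theta((K+\ln(nD))/\beta)$.*

**Proof.** Combine Theorems 3.6 and 3.10 with Lemma 4.1. If $K<C\ell$, then $K=O(\ln D)$, and Lemma 4.1 alone gives the lower bound. ∎

This completes the proof of Theorem 1.1.

## 5 Conclusions & Future Work

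For uniformly distributed balls in the heavily loaded case, we have determined how the optimal expected gap depends on the communication between a ball and the bins. The bounds match up to constant factors for the $d$-choice process when $K\ge C\ln(nD)$. For the $(1+\beta)$ choice process with small $\beta$, they match without any condition on $K$.

Three questions remain. For the $d$-choice process, we have not determined the optimum when $K$ is below $\ln(nD)$. Our rule uses averages and a median taken over all the bins, and we have not bounded the cost of maintaining them or of computing the answers to queries. Finally, the trade-off is open for non-uniform distributions of the populated dimensions.

## A Proof of Lemma 3.2

**The ball's side.** A shared uniform permutation arranges the dimensions into ordered pairs $(a_j,a'_j)$, $j\le\lfloor D/2\rfloor$. For any vector $z$, write $z'_j=z_{a_j}-z_{a'_j}$. Let $N=\lceil k/(4p)\rceil$, so that $N\le\min(\lfloor D/2\rfloor,k/p)$. Let $J=\{j\le N:v'_j\ne0\}$ if this set has at most $k$ elements, and $J=\emptyset$ otherwise. By the symmetry of $v$, the set $J$ is independent of the permutation.

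A pair has $v'_j\neq0$ with probability at least $p$. Given this, any other pair has the same property with probability at most $2p$. Since $2p(N-1)\le k/2$, Markov's inequality gives
$$\mathbb E|J|\ge Np/2\ge k/8 .$$

The ball names a set $Q$, determined by $J$, with $J\subseteq Q\subseteq[N]$ and $|Q|\le q$. The bin answers with $b'\le q$ signs.

- In Q1, $Q=[N]$, so the ball sends nothing. Here $q=N$ and $b'=\min(b,N)$.
- In Q2, $Q=J$ and $q=b'=k$. There are at most $(e/p)^k$ possible sets, so the total is at most $5k\ell\le b$ bits.
- In Q3, $[N]$ is cut into at most $2^{b-1}$ blocks of size at most $q=\lceil N/2^{b-1}\rceil$. The set $Q$ is a block containing $J$, and $b'=1$.

Put $B=f\sqrt{q/(kb')}$, which satisfies the stated bounds.

The parties share independent standard Gaussian vectors $g_1,\dots,g_{b'}\in\mathbb R^{N+2}$. The ball forms the unit vector $\hat v=(v'_J/\sqrt k,\,0,\,*)$. Here a subscript set means that the other entries are zero, and $*$ is a nonnegative padding entry. On receiving signs $\iota_1,\dots,\iota_{b'}$, the ball outputs
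$$\sigma=\operatorname{sign}\sum_l\iota_l\langle g_l,\hat v\rangle.$$

**Reduction to one direction.** Let $Y$ be the set of vectors $y$ in the lemma. The vectors $\mathbb E[\sigma w]$ that the bin can achieve form a convex subset of $\mathbf 1^\perp$. We show that for every $\phi\perp\mathbf 1$, some strategy has
$$\mathbb E[\sigma\langle\phi,w\rangle]\ge cp\max_{y\in Y}\langle\phi,y\rangle.\tag{A.1}$$
By separation, the closure of the achievable set then contains $cp\,PY$. Since $PY$ is a convex neighbourhood of zero in $\mathbf 1^\perp$, the achievable set itself contains $\frac c2p\,PY$. This proves the lemma.

**The bin's side.** By rearrangement, there is a maximizer $y$ whose entries are ordered like those of $\phi$. Put $z=Ay$. Then
$$\phi'_jz'_j\ge0,\qquad|z|_\infty\le1,\qquad|z|^2\le Db'/(qk).$$
Call $Q$ *good* if $|z'_Q|^2\le40b'/k$. If $Q$ is not good, the bin sends independent random signs. Otherwise it forms the unit vector $\hat z=(\sqrt{k/(80b')}\,z'_Q,\,*,\,0)$ and sends $\iota_l=\operatorname{sign}\langle g_l,\hat z\rangle$.

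For good $Q$, put $s=\sum_{j\in J}v'_jz'_j$. Then $s^2\le40b'$ and $\langle\hat z,\hat v\rangle=s/\sqrt{80b'}$. Decomposing each $g_l$ along $\hat z$ shows that the mean of $\sigma$ over the Gaussians is
$$F(s)=\mathbb E\operatorname{erf}\Big(\frac{\zeta s}{\sqrt{160-2s^2/b'}}\Big),$$
where $\zeta$ is the average of the absolute values of $b'$ independent standard normal variables. By Chebyshev's inequality, $\zeta\in[0.09,1.5]$ with probability at least $1/4$. So on the interval $s^2\le40b'$, the function $F$ is odd and increasing, and $F'(s)\ge c$ when $|s|\le8$.

**The gain.** Condition on the permutation, and on everything about $v$ except the signs $v'_j$ for $j\in J$. These signs are independent and uniform, and $\sigma$ has mean zero. Moreover, $\langle\phi,w\rangle$ is a constant plus $\frac12\sum_{j\in J}v'_j\phi'_j$. With $s_j=s-v'_jz'_j$, we get
$$\mathbb E[\sigma\langle\phi,w\rangle]=\frac14\,\mathbb E\sum_{j\in J}\mathbf 1\{Q\text{ good}\}\,\phi'_j\big(F(s_j+z'_j)-F(s_j-z'_j)\big).$$
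Every summand is nonnegative. It is at least $c\,\phi'_jz'_j$ when $Q$ is good and $|s_j|\le6$.

Now condition only on $J$ and on the pair $(a_j,a'_j)$. Any other pair $l$ has $\mathbb E(z'_l)^2\le8|z|^2/D$. Hence
$$\mathbb Es_j^2\le8b'/q\le8,\qquad\mathbb E|z'_{Q\setminus\{j\}}|^2\le8b'/k.$$
Also $(z'_j)^2\le\min(4,2|z|^2)\le8b'/k$, because $b'=k$ in Q2 and Q3, and $q\ge D/4$ in Q1. By Markov's inequality, with probability at least $1/2$, the set $Q$ is good and $|s_j|\le6$.

Finally, $\mathbb E[\phi'_jz'_j]=2\langle\phi,z\rangle/(D-1)$. Therefore
$$\mathbb E[\sigma\langle\phi,w\rangle]\ge c\,\mathbb E|J|\,\frac{\langle\phi,z\rangle}D\ge\frac c8\,p\,\langle\phi,y\rangle,$$
which is (A.1). ∎

## B Proof of Lemma 3.8

Fix a $\delta$-test $S$ and a drift set $U$. Since $U\subseteq\mathbf 1^\perp$, we may replace $S$ by $X=S-\delta\mathbf 1$. By (3.7), $\mathbb E\langle z,X\rangle^2\le C\Lambda|z|^2$. Let $w$ be independent of $X$.

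**The elementary bounds.** For any rule,
$$\mathbb E\max_{u\in U}|\langle X,u\rangle|\le\mathbb E|\langle X,w\rangle|\le C\sqrt{\Lambda f}.$$

For a one-way rule, $U$ has at most $2^b$ elements, each of norm at most $\sqrt p$. The subgaussian maximal inequality gives the bound $C\sqrt{\Lambda pb}$.

For a two-way rule, associate with each leaf of the protocol tree the vector $\mathbb E[w\mathbf 1_{\mathcal A}]$. Here $\mathcal A$ is the event that the ball's bits are consistent with that leaf, and that the ball selects bin $i$ there. Every $u\in U$ is a sum of some of these vectors. So $U$ lies in a subspace of dimension at most $2^b$. Projecting $X$ onto this subspace gives the bound $C\sqrt{\Lambda p2^b}$.

**Reduction to Gaussians.** For independent random vectors $X$ and $X'$, let $\operatorname{cor}_k(X,X')$ be the supremum of $\mathbb E[\sigma\langle X,X'\rangle]$ over deterministic $k$-bit protocols between their holders. The output $\sigma\in[-1,1]$ must be determined by the transcript. Then
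$$\mathbb E\max_{u\in U}|\langle X,u\rangle|\le\operatorname{cor}_{b+2}(X,w).\tag{B.1}$$
Indeed, the holder of $X$ plays the maximizing strategy of the bins and announces the sign of $\langle X,u\rangle$. The ball announces whether it selects $i$.

We use Talagrand's comparison inequality [16, Section 8.6]. It states that if $\mathbb Ee^{\langle z,X\rangle}\le e^{s^2|z|^2}$ for all $z$, and $g$ is a standard Gaussian vector, then for every finite set $\mathcal U$,
$$\mathbb E\max_{u\in\mathcal U}\langle X,u\rangle\le Cs\,\mathbb E\max_{u\in\mathcal U}\langle g,u\rangle .$$
Fix a protocol tree, its outputs, and the strategy of the holder of $X'$. Each way of choosing a bit at every node of the first player gives a vector $u=\mathbb E[\sigma X']$. The first player's best reply earns $\mathbb E\max_u\langle X,u\rangle$. Hence $\operatorname{cor}_k(X,X')\le Cs\operatorname{cor}_k(g,X')$.

Apply this to each player in turn, using (3.7) and Lemma 3.1. For independent standard Gaussian vectors $g$ and $g'$, we get
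$$\operatorname{cor}_k(X,w)\le C\sqrt{\Lambda/\ell}\;\operatorname{cor}_k(g,g').$$

**The Gaussian bound.** Given the transcript $\Pi$, the vectors $g$ and $g'$ are independent. Let $\mu,\mu'$ be their conditional means and $\Sigma,\Sigma'$ their conditional covariances. Then
$$D=\mathbb E\langle g,g'\rangle^2\ge\mathbb E\operatorname{tr}(\Sigma\Sigma')+\mathbb E\langle\mu,\mu'\rangle^2.$$
Applying $s\ge1+\ln s$ to the eigenvalues of $\Sigma\Sigma'$ gives
$$\operatorname{tr}(\Sigma\Sigma')\ge D+\ln\det\Sigma+\ln\det\Sigma'.$$
A Gaussian maximizes entropy for a given covariance. So $-\frac12\mathbb E\ln\det\Sigma$ is at most the mutual information between $g$ and $\Pi$, which is at most $k\ln2$. The same holds for $\Sigma'$. Thus $\mathbb E\langle\mu,\mu'\rangle^2\le4k$, and $\operatorname{cor}_k(g,g')\le2\sqrt k$. With (B.1), this gives the bound $C\sqrt{\Lambda b/\ell}$. ∎

## C Proof of Lemma 3.9

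By (B.1), it suffices to consider a protocol of $k=b+2$ bits between the holders of independent vectors $S$ and $v$. Let $\mu(j)$ and $\nu(j)$ be the conditional means of $S$ and $v$ after $j$ bits, and let $\mu$ and $\nu$ be their final values. The inputs stay conditionally independent, so $\mu_a(j)\nu_a(j)$ is a martingale. Each bit changes at most one of $\mu(j)$ and $\nu(j)$. We must bound
$$\mathbb E\sum_a|\mu_a-\delta|\,|\nu_a-p|.\tag{C.1}$$

**Three estimates.** Consider a transcript of probability $e^{-I}$, and note that $\mathbb EI\le k$. By Jensen's inequality, for any random vector $X$ and any $z$,
$$\langle z,\mathbb E[X\mid\text{transcript}]\rangle\le\ln\mathbb Ee^{\langle z,X\rangle}+I.$$
This gives
$$|\mu-\delta\mathbf 1|^2\le C\Lambda I,\qquad\sum_{\nu_a\le\sqrt p}(\nu_a-p)^2\le C\sqrt p\,I,\qquad\sum_{\nu_a>\sqrt p/2}\nu_a\le\frac{CI}\ell,\tag{C.2}$$
as follows.

- For the first, use (3.7) with $z=(\mu-\delta\mathbf 1)/(2C_0\Lambda)$.
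- For the second, take $X=w$. Put $z_a=c(\nu_a-p)/\sqrt p$ on the indicated dimensions and zero elsewhere, with $c$ small. Use the bound $e^{Cp|z|^2}$ of Lemma 3.1.
- For the third, take $X=v$. Put $z_a=\frac14\ln(1/p)$ on the indicated dimensions and zero elsewhere. If $\Sigma$ denotes the sum, there are at most $2\Sigma/\sqrt p$ such dimensions. The last claim of Lemma 3.1 gives $\frac14\ln(1/p)\,\Sigma\le2p^{1/4}\Sigma+I$, and $p\le\delta_0^8$ is small.

By Cauchy–Schwarz, the dimensions with $\nu_a\le\sqrt p$ contribute at most $C\sqrt\Lambda\,p^{1/4}k$ to (C.1). The other dimensions contribute at most
$$\frac{C\delta k}{\ell}+\mathbb E\sum_{\nu_a>\sqrt p}\mu_a\nu_a.\tag{C.3}$$

**A stopping argument.** Let $\mathcal E_a$ be the event that $\nu_a(j)>\sqrt p$ for some $j$, and put $e_a=\mathbb E[v_a\mathbf 1_{\mathcal E_a}]$. Conditioning at the first such $j$ gives $e_a\ge\sqrt p\,\Pr(\mathcal E_a)$. Conditioning at the end gives
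$$e_a\le\tfrac12\sqrt p\,\Pr(\mathcal E_a)+\mathbb E\big[\nu_a\mathbf 1\{\nu_a>\sqrt p/2\}\big].$$
So $\sum_ae_a\le Ck/\ell$ by (C.2).

Let $\mathcal E'_a$ be the event that $\mu_a(j)>2\delta$ for some $j$. Doob's maximal inequality and (C.2) give
$$\sum_a\Pr(\mathcal E'_a)\le C\Lambda k/\delta^2.$$

Stop the martingale $\mu_a(j)\nu_a(j)$ when either threshold is first crossed. If $\nu_a(j)$ crosses first, then $\mu_a(j)\le2\delta$ at that moment. If $\mu_a(j)$ crosses first, then $\nu_a(j)\le\sqrt p$ at that moment. Optional stopping yields
$$\mathbb E\big[\mu_a\nu_a\mathbf 1\{\nu_a>\sqrt p\}\big]\le\mathbb E\big[\mu_a\nu_a\mathbf 1_{\mathcal E_a\cup\mathcal E'_a}\big]\le2\delta e_a+\sqrt p\,\Pr(\mathcal E'_a).$$

Sum over $a$ and substitute into (C.3). Since $p^{1/4}=\sqrt p/\delta^2=\delta^2$, the quantity (C.1) is at most $C\delta k/\ell+C\Lambda\delta^2k$. Finally, $\Lambda\delta\le C/\ell$ and $k\le3b$. Hence $G(\delta)\le C\delta b/\ell$. ∎
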